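# A distribution-free Cover theorem for structured data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cover's count of linearly realizable dichotomies is the same for all inputs in general position. Its extension to structured data, where an entire object must receive one label, was developed for isotropic ensembles. We ask how large the annealed Vapnik–Chervonenkis entropy can be when isotropy is dropped. We assume only that the $p$ objects are i.i.d. compact subsets of $\mathbb R^n$, $n\ge2$, and that every hyperplane through the origin cuts a random object with probability at least $\epsilon$. We prove an explicit upper bound on the mean number of admissible dichotomies. It equals Cover's formula at $\epsilon=0$ and decays exponentially in $p$ when $\epsilon>0$. For $\epsilon\le1/n$ it is the exact supremum, at every sample size. Doublets are optimal among isotropic objects, but anisotropic doublets can do better. To first order in $\epsilon$, the best isotropic storage capacity is $2-4\epsilon$, while the best capacity over all distributions lies between $2-(3-e^{-2})\epsilon$ and $2-2\epsilon$.

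## I. Introduction

Cover's function-counting theorem [1] owes much of its usefulness to its universality. The number of dichotomies realized by a linear classifier does not depend on the inputs, provided they are in general position. The same formula therefore applies after a nonlinear feature map.

A more recent line of work replaces points by objects that must be labelled coherently. Chung, Lee and Sompolinsky computed the capacity for randomly oriented manifolds [2]. Rotondo, Cosentino Lagomarsino and Gherardi extended Cover's recurrence to multiplets [3]. Pastore, Rotondo, Erba and Gherardi found that the resulting Vapnik–Chervonenkis (VC) entropy is nonmonotonic, with a satisfiability transition beyond the storage capacity [4]; see also [5,6]. In another direction, Häberle and Bölcskei developed function counting for points on low-dimensional structures [7].

Ref. [4] also optimizes its mean-field theory over the shape of the multiplet. At a fixed probability $\theta_0$ that a hyperplane leaves an object uncut, doublets give the latest transition. The authors take such shape-independent bounds as a sign of robustness. Their objects, however, are isotropic, a property that feature maps generally destroy.

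This raises the question studied here. *If only the cutting probability is known, what is the largest VC entropy over all shapes and all distributions? Is it that of isotropic doublets?* We give a universal bound, prove that it is exact when the cutting probability is at most $1/n$, and answer the second question in the negative.

The closest earlier result is the upper bound theorem of Kalai [8] and Eckhoff [9] for convex sets in Euclidean space. It has a probabilistic counterpart in random convex programming [10]. Applied to two hemispheres, it gives our bound up to a factor of two, and hence the same exponential rate. It does not recover Cover's formula, and its extremal families do not have the symmetry imposed by summing over labels. Our contributions are a sharp spherical version and ensembles of structured data that saturate it. The proofs borrow Stanley's reduction by generic linear forms [11], the counting of cells by extreme vertices familiar from Clarkson and Shor [12], and the cycle lemma [13], used as in Pollak's count of parking functions.

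Section II fixes the setting and states the results. Section III proves the upper bound. Section IV constructs the extremal ensembles and treats the storage capacity. The isotropic case is settled in the Appendix.

## II. Data structure without isotropy

### A. Basic definitions and the isotropic benchmark

Throughout, $n\ge2$, $p\ge1$ and $0\le\epsilon<1$. An *object* is a nonempty compact set $X\subset\mathbb R^n$. Multiplets are finite objects, and margin learning corresponds to balls. For a kernel machine, $X$ is the image of the object in feature space.

A vector $w\ne0$ *cuts* $X$ unless $w\cdot x$ is strictly positive on all of $X$ or strictly negative on all of $X$. Let $\mathcal D_n(\epsilon)$ be the class of laws of random objects such that

$$
\mathrm P(w\text{ cuts }X)\ge\epsilon\qquad\text{for every }w\neq0. \tag{1}
$$

For an isotropic law, meaning one invariant under $O(n)$, the left side does not depend on $w$. It plays the role of $1-\theta_0$ in [4].

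Draw $X^1,\dots,X^p$ independently. A dichotomy $\sigma\in\{\pm1\}^p$ is *admissible* if the open convex cones

$$
A_\mu=\{w:\ \sigma^\mu\,w\cdot x>0\ \text{for all }x\in X^\mu\} \tag{2}
$$

have a common point. Let $C_{n,p}$ be the mean number of admissible dichotomies, so that $\log C_{n,p}$ is the annealed VC entropy.

With independent uniform labels, $P_p=C_{n,p}/2^p$ is the probability that the cones intersect. Condition (1) becomes

$$
\mathrm P(w\in A_\mu)\le\beta,\qquad \beta=\frac{1-\epsilon}{2}. \tag{3}
$$

The doublet recurrence of [3,4], with its exact boundary conditions, is

$$
D_{n,p+1}=(1-\epsilon)D_{n,p}+D_{n-1,p}+\epsilon D_{n-2,p}.
$$

In terms of two independent binomial variables, its solution is

$$
D_{n,p}(\epsilon)=2^p\,\mathrm P\big[\mathrm{Bin}(p-1,\tfrac12)+\mathrm{Bin}(p,\epsilon)\le n-1\big]. \tag{4}
$$

The following benchmark is a short consequence of the conic kinematic formula (see the Appendix).

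**Proposition 1.** *Every isotropic law in $\mathcal D_n(\epsilon)$ satisfies $C_{n,p}\le D_{n,p}(\epsilon)$. Equality holds for isotropic doublets with overlap $\cos\pi\epsilon$.*

By the law of large numbers, the best isotropic storage capacity is therefore $2/(1+2\epsilon)$.

### B. Main results

Define

$$
U_{n,p}(\epsilon)=\sum_{s=0}^{n-1}\binom ps(1+\epsilon)^s(1-\epsilon)^{p-s}+\binom{p-1}{n-1}(1-\epsilon)^p. \tag{5}
$$

By Pascal's rule, $U_{n,p}(0)=2\sum_{s<n}\binom{p-1}{s}$, which is Cover's formula.

**Theorem 1.** *Every law in $\mathcal D_n(\epsilon)$ satisfies $C_{n,p}\le U_{n,p}(\epsilon)$.*

**Theorem 2.** *If $\epsilon\le1/n$, then for every $p$*

$$
\sup_{\mathcal D_n(\epsilon)}C_{n,p}=U_{n,p}(\epsilon).
$$

*A single sequence of laws of doublets approaches the supremum for all $p$.*

At fixed $n$ and large $p$, one has $D_{n,p}\sim2\binom p{n-1}(1-\epsilon)^{p-n+1}$ (see the Appendix). Hence

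$$
\lim_{p\to\infty}\frac{U_{n,p}}{D_{n,p}}=\frac{(1+\epsilon)^{n-1}+(1-\epsilon)^{n-1}}2. \tag{6}
$$

Isotropic data are thus not optimal when $n\ge3$ and $0<\epsilon\le1/n$.

An advantage survives in the thermodynamic limit at fixed $\epsilon$. Let $\alpha_c^{\max}(\epsilon)$ be the supremum of the loads $\alpha$ for which $P_{\lfloor\alpha n\rfloor}\to1$ along some sequence of dimensions $n\to\infty$ and laws in $\mathcal D_n(\epsilon)$.

**Theorem 3.** *For $\epsilon>0$ and every integer $m\ge2$ with $m\epsilon<1$,*

$$
\frac2{1+\epsilon}-\frac1m\left[1-\left(\frac{1-\epsilon}{1+\epsilon}\right)^m\right]\ \le\ \alpha_c^{\max}(\epsilon)\ \le\ \frac2{1+\epsilon}. \tag{7}
$$

*In particular, $\alpha_c^{\max}(\epsilon)>2/(1+2\epsilon)$ for $0<\epsilon<1/3$.*

## III. Algebraic approach

### A. Counting intersections of convex cones

Theorem 1 rests on a deterministic inequality.

**Proposition 2.** *Let $A_1,\dots,A_M$ be open convex cones in $\mathbb R^n$, possibly empty, none containing the origin. Suppose no point belongs to more than $r$ of them. Let $f_p$ be the number of $p$-element subfamilies with a common point. For $n\le p\le r\le M$,*

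$$
f_p\le\sum_{s=0}^{n-1}\binom{M-r+n-1}{s}\binom{r-n+1}{p-s}+\binom{p-1}{n-1}\binom rp. \tag{8}
$$

The sum is the Kalai–Eckhoff bound in $\mathbb R^{n-1}$. The last term will come from the top homology of the sphere.

*Proof. Step 1: topology.* Let $\Delta$ be the simplicial complex consisting of the empty set and all $E\subseteq\{1,\dots,M\}$ with $\bigcap_{i\in E}A_i\neq\emptyset$. In the polynomial ring $S=\mathbb R[x_1,\dots,x_M]$, consider the ideal

$$
I=\Big(\prod_{i\notin E}x_i\ :\ E\in\Delta\Big).
$$

We use Hochster's formula [14, Ch. 1]. It says that the $k$th module in the minimal free resolution of $I$ has, for each $E\in\Delta$, exactly $\dim\tilde H_{k-1}(\mathrm{link}_\Delta E)$ generators of degree $M-|E|$, and no others.

The link of $E$ is the nerve of the sets

$$
\mathbb S^{n-1}\cap A_i\cap\bigcap_{l\in E}A_l,\qquad i\notin E.
$$

Their nonempty intersections are contractible. By the nerve theorem, the link has the homology of their union, which is an open subset of $\mathbb S^{n-1}$.

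A proper open subset of the sphere has no homology in degrees $\ge n-1$. The union can be the whole sphere only when $E=\emptyset$. The resolution therefore has the form

$$
0\to F_n\to F_{n-1}\to\dots\to F_0\to I\to0,\qquad F_n=0\ \text{ or }\ S(-M). \tag{9}
$$

*Step 2: reduction to $n$ variables.* Choose linearly independent linear forms $y_1,\dots,y_{M-n}$ so that $y_i$ avoids every nonmaximal associated prime of $S/(I,y_1,\dots,y_{i-1})$. This is possible because the field is infinite. Put $R=S/(y_1,\dots,y_{M-n})$, a polynomial ring in $n$ variables.

Multiplication by each $y_i$ on the corresponding quotient has a kernel of finite length. By induction on the Koszul complex, $\mathrm{Tor}_k^S(S/I,R)$ has finite length for every $k\ge1$. The homology of $F_\bullet\otimes R$ in degree $k\ge1$ is $\mathrm{Tor}^S_{k+1}(S/I,R)$, so it also has finite length.

The Peskine–Szpiro acyclicity lemma [15] implies that a complex of finite free graded $R$-modules of length at most $n$, whose homology in positive degrees has finite length, is acyclic. Hence $F_\bullet\otimes R$ is a free resolution of $N=I\otimes R$.

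There is an exact sequence

$$
0\to T\to N\to R,\qquad T=\mathrm{Tor}_1^S(S/I,R).
$$

Since $\mathrm{Ext}_R^{n+1}$ vanishes, $\mathrm{Ext}^n_R(T,R)$ is a quotient of $\mathrm{Ext}^n_R(N,R)$. By (9), the latter is a quotient of $R(M)$. Graded local duality [15] for the finite-length module $T$ now gives

$$
\dim T_j=\dim\mathrm{Ext}^n_R(T,R)_{-j-n}\le\dim R_{M-j-n}.
$$

Write $h_j=\dim N_j$. For $0\le j\le M-n$ we obtain

$$
h_j\le\dim R_j+\dim T_j\le\binom{j+n-1}{n-1}+\binom{M-j-1}{n-1}. \tag{10}
$$

Moreover, $h_j=0$ for $j<M-r$, because $I$ has no elements of those degrees.

*Step 3: counting.* A monomial belongs to $I$ exactly when the set of variables absent from it belongs to $\Delta$. The Hilbert series of $I$ is therefore $\sum_pf_p\,[t/(1-t)]^{M-p}$. The resolutions of $I$ and $N$ have the same graded ranks, so the Hilbert series of $N$ is $(1-t)^{M-n}$ times that of $I$. Substituting $t=z/(1+z)$ yields

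$$
\sum_pf_p\,z^{M-p}=\sum_jh_j\,z^j(1+z)^{M-n-j}.
$$

Extract the coefficient of $z^{M-p}$ with $p\ge n$, set $i=M-j$, and use (10):

$$
f_p=\sum_{i=p}^rh_{M-i}\binom{i-n}{p-n}\le\sum_{i=p}^r\left[\binom{M-i+n-1}{n-1}+\binom{i-1}{n-1}\right]\binom{i-n}{p-n}.
$$

The first part counts the $p$-subsets of $\{1,\dots,M\}$ whose $n$th largest element, $i-n+1$, is at most $r-n+1$. It therefore equals the sum in (8). In the second part,

$$
\binom{i-1}{n-1}\binom{i-n}{p-n}=\binom{p-1}{n-1}\binom{i-1}{p-1},
$$

and summing over $i$ gives the last term of (8). ∎

### B. From finite families to random samples

*Proof of Theorem 1.* For $p<n$ one has $U_{n,p}=2^p$, so assume $p\ge n$. Draw $M$ independent objects with uniform labels. We first bound the number of cones (2) that can share a point.

Define the closed convex sets

$$
A'_\mu=\{w:\ \sigma^\mu w\cdot x\ge1\ \text{for all }x\in X^\mu\}\subset A_\mu.
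$$

Suppose the cones indexed by a nonempty set $E$ intersect. By compactness of the objects and rescaling, the corresponding $A'_\mu$ also intersect. Let $w_E$ be the unique point of smallest norm in their intersection.

Apply Helly's theorem to these sets together with the open ball of radius $|w_E|$ about the origin. It gives a subset $G\subseteq E$ with $|G|\le n$ and $w_G=w_E$. Consequently,

$$
|E|\le n+\#\{\mu\notin G:\ w_G\in A_\mu\}.
$$

For fixed $G$, condition on its labelled objects. By (3), the last count is binomial with success probability at most $\beta$. There are at most $(M+1)^n$ choices of $G$. Hoeffding's inequality and a union bound show that, for fixed $0<\eta<1/2$, no point lies in more than $r=\lceil(\beta+\eta)M\rceil$ cones, with probability tending to one.

Now $P_p=\mathrm Ef_p/\binom Mp$, and $f_p\le\binom Mp$ always. Apply (8), let $M\to\infty$, and then let $\eta\to0$. This gives

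$$
P_p\le\sum_{s=0}^{n-1}\binom ps(1-\beta)^s\beta^{p-s}+\binom{p-1}{n-1}\beta^p. \tag{11}
$$

Multiplication by $2^p$ gives (5). ∎

### C. Decay of the VC entropy and the satisfiability transition

Let $\epsilon>0$. The last term of (5) is at most the summand with $s=n-1$. Hence

$$
C_{n,p}\le2\left(1+\frac1\epsilon\right)^{n-1}\mathrm P\big[\mathrm{Bin}(p,\epsilon)\le n-1\big]. \tag{12}
$$

Under (1), the VC entropy is thus bounded uniformly in the sample size and tends to $-\infty$ as $p\to\infty$.

Now let $p/n\to\alpha>2/(1+\epsilon)$. The sum in (11) is a binomial lower tail, so $P_p\to0$. This proves the upper bound in Theorem 3. Stirling's formula gives $n^{-1}\log U_{n,p}\to h(\alpha)$, where

$$
h(\alpha)=\alpha\log\alpha-(\alpha-1)\log(\alpha-1)+\log(1+\epsilon)+(\alpha-1)\log(1-\epsilon).
$$

This concave function has a unique zero $\bar\alpha$ in that range. By Markov's inequality, at loads above $\bar\alpha$ there is no admissible dichotomy with probability tending to one, uniformly over $\mathcal D_n(\epsilon)$.

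For isotropic doublets, $D_{n,p}\ge2\binom p{n-1}(1-\epsilon)^{p-n+1}$, so their entropy density is at least $h-\log(1+\epsilon)$. As $\epsilon\to0$, one has $\bar\alpha\sim\epsilon^{-1}\log\epsilon^{-1}$, and $h'=-\epsilon(1+o(1))$ near $\bar\alpha$. The largest load at which the annealed entropy density can be positive therefore lies between $\bar\alpha-1-o(1)$ and $\bar\alpha$.

## IV. Extremal ensembles

### A. A three-dimensional example

A simple example shows how isotropy can be beaten. Take $t$ uniform on $[0,2\pi)$ and the doublet

$$
\xi=(1,\cos t,\sin t),\qquad\bar\xi=(0,-\sin t,\cos t).
$$

If $g(t)=w\cdot\xi$, then $w\cdot\bar\xi=g'(t)$. The product $gg'$ is odd about any maximum of $g$, so (1) holds with $\epsilon=1/2$.

Projectively, the doublet spans the forward half of a tangent line to a circle. Two independent half-tangents are almost surely disjoint, so all four labelings of two objects are admissible. Thus $C_{3,2}=4$, whereas $D_{3,2}(1/2)=7/2$.

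We seek the same behavior in every dimension. All hyperplanes should cut equally often, yet $n-1$ random objects should admit every labeling.

### B. Ensembles with constant cutting probability

These two properties determine $C_{n,p}$ for all $p$.

**Lemma 1.** *Fix $n$ and $\epsilon$. Consider a sequence of laws of doublets $(\xi,\bar\xi)$, each with a density on $\mathbb R^{2n}$. Suppose that:*

1. *$\mathrm P(w\text{ cuts }X)\to\epsilon$ uniformly in $w\ne0$;*
2. *$P_p\to1$ for $1\le p\le n-1$.*

*Then $C_{n,p}\to U_{n,p}(\epsilon)$ for every $p$.*

*Proof.* Let $\Phi$ range over the nonempty proper faces of $[-1,1]^n$. For an open convex cone $A$ not containing the origin,

$$
\mathbb 1(A\ne\emptyset)=\sum_\Phi(-1)^{n-1-\dim\Phi}\,\mathbb 1(A\cap\Phi\ne\emptyset). \tag{13}
$$

To see this, partition $A$ by the cones over the relative interiors of the faces and use additivity of the compactly supported Euler characteristic. If every indicator on the right is replaced by $1$, the sum is $1+(-1)^{n-1}$. We adopt this number as the value of $P_0$.

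Almost surely, the $2p$ linear forms defined by the sample are in general position on the linear span of each face. A point of a face $\Phi$ then annihilates at most $n-1$ of the forms. If it belongs to all the closed cones $\bar A_\mu$, it can be perturbed into all the open ones, within the smallest face containing it.

Fix $\Phi$. Let $w_G$ be the lexicographically smallest point of $\Phi\cap\bigcap_{\mu\in G}\bar A_\mu$, when this set is nonempty. Call $G$ *tight* if $w_G$ exists and lies on $\partial A_\mu$ for every $\mu\in G$. Then, almost surely,

$$
\mathbb 1\Big(\Phi\cap\bigcap_{\mu\le p}A_\mu\ne\emptyset\Big)=\sum_{\substack{G\text{ tight}\\|G|\le n-1}}\ \prod_{\mu\notin G}\mathbb 1(w_G\in A_\mu). \tag{14}
$$

Indeed, removing constraints that hold strictly at a lexicographic minimum does not change that minimum, by convexity. A term in (14) therefore equals one exactly when $G$ is the set of objects active at the minimum for the whole sample.

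Condition on the objects in $G$. The factors in (14) are then independent, each with mean $\beta+o(1)$ by assumption 1. Combining this with (13) gives, for each fixed $p\ge0$,

$$
P_p=\sum_{s=0}^{n-1}\binom ps a_s\,\beta^{p-s}+o(1),
$$

where the coefficients $a_s$ depend on the law but not on $p$.

Up to $o(1)$, the quantity $\beta^{-p}P_p$ is thus a polynomial in $p$ of degree at most $n-1$. Its limiting values at $p=0,\dots,n-1$ are fixed by assumption 2 and our convention for $P_0$. The polynomial

$$
\sum_{s=0}^{n-1}\binom ps\left(\frac{1-\beta}\beta\right)^s+\binom{p-1}{n-1}
$$

takes the same values, since $\binom{-1}{n-1}=(-1)^{n-1}$. By interpolation, $P_p$ converges to the right side of (11). ∎

### C. Sawtooth doublets

*Proof of Theorem 2.* The case $\epsilon=0$ is Cover's theorem, with the two points of each doublet coinciding. Let $0<\epsilon\le1/n$, and set

$$
a=n\epsilon\le1,\qquad \ell=n-a\ge n-1.
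$$

For $0<\delta\le n^{-2}$, define a continuous function of period $n$ by

$$
\varphi(s)=\begin{cases}s/a,&-a\le s\le0,\\[2pt]-s/\ell+\delta\,s(\ell-s),&0\le s\le\ell.\end{cases} \tag{15}
$$

Draw $t$ uniformly on $\mathbb R/n\mathbb Z$, and index coordinates by $j\in\mathbb Z/n\mathbb Z$. Call $j$ *rising* if $t\in(j-a,j)$, and *falling* otherwise. At most one coordinate is rising, because $a\le1$.

Let $\Lambda=\delta^{-2}$, and let $u_j,\bar u_j$ be independent and uniform on $[1,2]$. Define

$$
\xi_j=u_j\,e^{\Lambda\varphi(t-j)},\qquad
\bar\xi_j=\begin{cases}-\bar u_j\,e^{\Lambda\varphi(t-j)},&j\text{ rising},\\ +\bar u_j\,e^{\Lambda\varphi(t-j)},&j\text{ falling}.\end{cases} \tag{16}
$$

This law has a density. We verify the assumptions of Lemma 1 as $\delta\to0$. Implicit constants depend only on $n$ and $\epsilon$.

*Every hyperplane cuts with probability $\epsilon+O(\delta)$.* Write $|w_j|=e^{\Lambda b_j}$, omitting zero coordinates, and put

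$$
g_j(t)=b_j+\varphi(t-j).
$$

If one $g_j(t)$ exceeds all the others by $\Lambda^{-1}\log2n$, coordinate $j$ determines the signs of both $w\cdot\xi$ and $w\cdot\bar\xi$. The doublet is then cut exactly when $j$ is rising.

For $i\ne j$, the circle splits into at most four arcs on which $g_i'-g_j'$ has constant sign and modulus at least $2\delta$. Indeed, if both coordinates are falling, this difference is $2\delta$ times a nonzero integer. If one is rising, its modulus is at least $1$. A single coordinate therefore dominates outside a set of $t$ of length $O(1/\Lambda\delta)=O(\delta)$, uniformly in $w$.

Let $L$ be the length of the set where the maximizer of $g_j(t)$ is rising. The envelope $\max_jg_j$ is periodic and Lipschitz, so its derivative integrates to zero:

$$
0=\frac La-\frac{n-L}{\ell}+O(\delta).
$$

Hence $L=a+O(\delta)$, and the cutting probability is $\epsilon+O(\delta)$.

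*With probability tending to one, $n-1$ objects admit every labeling.* Fix $n-1$ distinct noninteger positions, and let $k_j$ be the number of them in $(j,j+1)$. The integers $1-k_j$ are at most $1$ and sum to $1$. By the cycle lemma [13], some cyclic shift of this sequence has all its partial sums positive.

Relabel the coordinates so that this shift starts at $j=-1$. Then $(-1,0)$ contains no position, and $(0,i)$ contains at most $i$ positions. The ordered positions therefore satisfy

$$
0<t_0<\dots<t_{n-2}<n-1,\qquad t_i>i. \tag{17}
$$

Given labels $\sigma^0,\dots,\sigma^{n-2}$, take $w_{n-1}=0$ and $w_j=\sigma^je^{\Lambda b_j}$ for $0\le j\le n-2$, where

$$
b_j=-\frac j\ell+\delta\Big[j(\ell+j)-\sum_{l=0}^{j-1}(t_l+t_{l+1})\Big].
$$

For $j<t_i$, coordinate $j$ is falling at $t_i$, and

$$
g_j(t_i)=-\frac{t_i}\ell+\delta\,t_i(\ell-t_i)+\delta\sum_{l=0}^{j-1}(2t_i-t_l-t_{l+1}).
$$

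The summands are positive for $l<i$ and negative for $l\ge i$. Among these coordinates the unique maximum is at $j=i$, which is available by (17).

For $j>t_i$, one has $g_j(t_i)\le-j/\ell+O(\delta)$. This lies below $g_i(t_i)$ by a fixed amount when $\delta$ is small.

Coordinate $i$ thus leads at $t_i$ by at least $\gamma\delta$, where $\gamma>0$ depends only on the positions. Since $\Lambda\gamma\delta\to\infty$, both points of doublet $i$ receive the label $\sigma^i$ for small $\delta$. Dominated convergence gives $P_{n-1}\to1$, and hence assumption 2.

Lemma 1 now gives $C_{n,p}\to U_{n,p}(\epsilon)$. The cutting probability is at least $\epsilon-\eta$, with $\eta=O(\delta)$. To enforce (1) exactly, replace the doublet with probability $2\eta$ by an antipodal pair, which is always cut. This multiplies $C_{n,p}$ by $(1-2\eta)^p\to1$. Together with Theorem 1, this completes the proof. ∎

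### D. Storage capacity

At fixed $\epsilon$, Theorem 2 covers only bounded dimensions. We reach the thermodynamic limit by joining many extremal blocks.

*Proof of Theorem 3.* The upper bound was proved in Sec. III C. Denote the left side of (7) by $\alpha_m(\epsilon)$. Summing negative binomial series gives

$$
\sum_{p\ge1}\frac{U_{m,p}(\epsilon)}{2^p}=\frac m{1-\beta}-1+\left(\frac\beta{1-\beta}\right)^m=m\,\alpha_m(\epsilon). \tag{18}
$$

Fix $0<\alpha<\alpha_m(\epsilon)$. Take the law (16) in dimension $m$, with a parameter slightly larger than $\epsilon$ and with $\delta$ small. By (18), continuity and Fatou's lemma, we can arrange that:

- every hyperplane cuts with probability at least some $\epsilon'>\epsilon$;
- its admissibility probabilities satisfy $\sum_{p\ge1}P^{(m)}_p>m\alpha$.

Multiplying the whole doublet by an independent uniform sign preserves both properties. Let $(\xi^j,\bar\xi^j)$, $j=1,\dots,B$, be independent copies of this symmetrized doublet, and let $\tau$ be an independent uniform variable on $[0,1]$. In dimension $n=mB$, define

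$$
\Xi=(e^{\lambda j\tau}\xi^j)_{j=1}^B,\qquad\bar\Xi=(e^{\lambda j\tau}\bar\xi^j)_{j=1}^B.
$$

We first let $\lambda\to\infty$ at fixed $B$.

Write each nonzero block of a weight vector as $e^{\lambda b_j}v_j$, with $|v_j|=1$. Outside a set of $\tau$ of length at most $B^2\lambda^{-1/2}$, one of the lines $b_j+j\tau$ exceeds the others by $\lambda^{-1/2}$. The block law has a density and bounded support, so

$$
\sup_{|v|=1}\mathrm P\big(\min(|v\cdot\xi^j|,|v\cdot\bar\xi^j|)<s\big)\to0\qquad\text{as }s\to0.
$$

The leading block therefore determines both signs with probability $1-o(1)$, uniformly in the weights. The cutting probability is at least $\epsilon'-o(1)$, so the law belongs to $\mathcal D_n(\epsilon)$ for large $\lambda$.

Now order $p$ randomly labelled objects by $\tau$. Assign to block 1 the longest initial string whose first components it can classify correctly. Assign to block 2 the longest subsequent string whose second components it can classify, and continue in this way.

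Because of the random signs, the labelled components are independent across objects and blocks. Extend their array to infinitely many objects. The string lengths $T_j$ are then i.i.d., with $\mathrm P(T_j\ge q)=P_q^{(m)}$ and $\mathrm ET_j>m\alpha$.

Suppose $T_1+\dots+T_B\ge p$. Choose $v_j$ to classify the $j$th string, and give weight zero to unused blocks. Since the slopes increase with $j$, the $b_j$ can be chosen so that line $j$ is strictly highest at every position in that string. For large $\lambda$, the resulting weight vector realizes the dichotomy. Hence

$$
\liminf_{\lambda\to\infty}P_p\ge\mathrm P(T_1+\dots+T_B\ge p).
$$

For $p=\lfloor\alpha mB\rfloor$, the right side tends to one as $B\to\infty$. Choosing $\lambda$ large enough for each $B$ proves (7).

Finally, for $0<\epsilon<1/3$ we may take $m=3$, and

$$
\alpha_3(\epsilon)-\frac2{1+2\epsilon}=\frac{4\epsilon^3(1-\epsilon)}{3(1+\epsilon)^3(1+2\epsilon)}>0.\qquad∎
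$$

The choice $m=\lceil1/\epsilon\rceil-1$ gives, as $\epsilon\to0$,

$$
2-(3-e^{-2})\epsilon+O(\epsilon^2)\ \le\ \alpha_c^{\max}(\epsilon)\ \le\ 2-2\epsilon+O(\epsilon^2). \tag{19}
$$

The best isotropic value is $2-4\epsilon+O(\epsilon^2)$.

## V. Discussion

The eventual decay of the VC entropy found in [4] requires neither isotropy nor a particular object shape. A lower bound on the cutting probability is enough. When that bound is at most $1/n$, Eq. (5) is the best estimate it implies.

The doublet recurrence has a more limited scope. It is the exact optimum among isotropic objects. However, it does not follow merely from all hyperplanes being cut equally often. The sawtooth doublets have that property to arbitrary accuracy, yet for $n\ge3$ their count differs from (4).

We have not determined the supremum for $\epsilon>1/n$, and (19) leaves the first-order loss of capacity between $2\epsilon$ and about $2.865\,\epsilon$. Our extremal ensembles are very ill-conditioned and do not have a fixed overlap. It would be useful to know which regularity assumptions on a feature map restore the isotropic bound. Finally, the sharpness statements concern the mean count: for the existence of an admissible dichotomy in a typical sample, $\bar\alpha$ is only an upper bound.

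## Appendix: Isotropic ensembles

We use two facts about the conic intrinsic volumes $v_k\ge0$ of closed convex cones [16]. See [17] for a related application to linear separability.

* If $g$ is a uniform orthogonal transformation and $1\le k\le n$, then $\mathrm Ev_k(A\cap gA')=\sum_{i+j=n+k}v_i(A)v_j(A')$.
* If $A$ is not a subspace and $0\le l<n$, then a uniform subspace of dimension $l+1$ meets $A\setminus\{0\}$ with probability $2[v_{n-l}(A)+v_{n-l+2}(A)+\cdots]$. In particular, $2\sum_{k\text{ odd}}v_k(A)=1$.

*Proof of Proposition 1.* Put

$$
\theta_l=2\,\mathrm E\big[v_{n-l}(\bar A_1)\,\mathbb 1(A_1\ne\emptyset)\big],\qquad\Theta(y)=\sum_{l<n}\theta_ly^l.
$$

If the open cones intersect, the intersection of their closures is not a subspace. The two facts above therefore give

$$
C_{n,p}\le2\,[y^{n-1}]\,\frac{\Theta(y)^p}{1-y^2}. \tag{A1}
$$

Write $\Theta(y)=(1+y)\sum_{l<n}q_ly^l$ modulo $y^n$. Then

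$$
q_0+\dots+q_l=\theta_l+\theta_{l-2}+\cdots.
$$

By the second fact, this is a probability and is nondecreasing in $l$. Hence $q_l=\mathrm P(Y=l)$ for $l<n$, for some variable $Y\in\{0,\dots,n\}$. Moreover, $\mathrm P(Y=0)=\theta_0\le1-\epsilon$.

With independent copies $Y_\mu$, the right side of (A1) equals

$$
2^p\,\mathrm P\big[\mathrm{Bin}(p-1,\tfrac12)+Y_1+\dots+Y_p\le n-1\big].
$$

Each $Y_\mu$ stochastically dominates a Bernoulli variable of mean $\epsilon$. This proves $C_{n,p}\le D_{n,p}$.

For a doublet with overlap $\cos\pi\epsilon$ and $\epsilon>0$, the cone is a wedge, and

$$
\Theta(y)=1-\epsilon+y+\epsilon y^2\pmod{y^n}.
$$

Thus $Y$ is exactly Bernoulli. The $2p$ points are almost surely in general position. If the open cones do not intersect, Gordan's alternative gives a positive linear dependence among some of the signed points. By general position these points span $\mathbb R^n$, so the closed cones meet only at the origin. Hence (A1) is an equality. The case $\epsilon=0$ is Cover's theorem. ∎

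For doublets, choosing the linear term in $n-1$ factors of $\Theta^p$ contributes $2\binom p{n-1}(1-\epsilon)^{p-n+1}$ to (A1). All other contributions are nonnegative and, at fixed $n$, smaller by a factor $O(1/p)$. This gives the lower bound and the asymptotic form of $D_{n,p}$ used above.
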